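# Short Proofs of the Representational Power of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) model a distribution over binary vectors with one layer of hidden units. Le Roux and Bengio proved that one more hidden unit can improve any imperfect RBM, and that $k+1$ hidden units can approximate any distribution supported on $k$ vectors. We prove each theorem in a few lines, by writing down finite weights and checking one chain of elementary inequalities. Neither proof uses a limit, an asymptotic expansion or an induction, and both give an explicit bound on the KL divergence. We then recover later refinements of the number of hidden units, and show that an improving unit can have arbitrarily small weights.

## 1 Introduction

A probabilistic model can only learn the distributions that it is able to represent. For Restricted Boltzmann Machines (Smolensky, 1986), the question of what can be represented gained importance when Hinton, Osindero, and Teh (2006) used them to train Deep Belief Networks one layer at a time.

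Le Roux and Bengio (2008) gave two answers. The first, which they call their main theorem (their Theorem 2.3), is that an RBM which differs from the target distribution can be strictly improved by one extra hidden unit, with all other parameters frozen. We call it the *improvement theorem*. The second (their Theorem 2.4) is that $k+1$ hidden units approximate any distribution supported on $k$ vectors arbitrarily well in KL divergence. We call it the *approximation theorem*.

In this paper we prove both at full strength, starting from the definition of an RBM. Like earlier authors, we use hidden units that respond mostly to one input vector. The simplification is that we never try to remove their response to the other vectors. That response can only increase unnormalized probabilities, so it does harm only through the normalizing constant, where one inequality controls it.

### 1.1 Background on RBMs

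#### 1.1.1 Definition and notation

An RBM with visible units $\mathbf v\in\{0,1\}^n$, hidden units $\mathbf h\in\{0,1\}^m$ and real parameters $(W,b,c)$ has joint distribution proportional to $\exp(\mathbf h^TW\mathbf v+b^T\mathbf v+c^T\mathbf h)$. Let $w_i^T$ be the $i$-th row of $W$. Summing over the two values of each $h_i$ gives the marginal

$$p(\mathbf v)\;\propto\; e^{b^T\mathbf v}\prod_{i=1}^m\left(1+e^{w_i^T\mathbf v+c_i}\right).\tag{1}$$

We call $1+e^{w_i^T\mathbf v+c_i}$ the **factor** of unit $i$. A unit with zero weights has a constant factor, so whatever $m$ units can represent, $m+1$ units can represent too.

The target distribution is denoted $p_0$, logarithms are natural, and

$$KL(p_0\|p)=\sum_{\mathbf v:\,p_0(\mathbf v)>0}p_0(\mathbf v)\log\frac{p_0(\mathbf v)}{p(\mathbf v)}.$$

This is finite for every RBM, since (1) is positive. The Hamming distance is written $d(\mathbf u,\mathbf v)$.

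#### 1.1.2 Earlier proofs

The only published proof of the improvement theorem that we know is the original one. It expands the KL divergence as the new bias tends to $-\infty$. It then finds the sign of the leading coefficient by a second limit, in which the new weights grow without bound.

The approximation theorem has a longer history. Universality, and the idea of devoting a hidden unit to one input vector, go back to Freund and Haussler (1992). We know three routes to a bound in terms of $k$.

- Le Roux and Bengio (2008) sort the support and adjust ratios of probabilities one at a time, sending the weights of each new unit to infinity. A shorter form of this induction uses the fact that, in the limit, one unit mixes a point mass into the model (see Montúfar & Morton, 2015). It still takes a limit at every step.
- Clark (2018), working with quantum states, sets $k$ units at once. In our notation, his construction amounts to multiplying the functions $\epsilon+p_0(\mathbf u)\mathbf 1[\mathbf v=\mathbf u]$ and letting $\epsilon\to0$. For $n\ge2$ these are not proportional to factors with finite weights, so a further approximation is needed to reach the model (1).
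- Reinhart and De les Coves (2025) also set $k$ units at once, using multiples of the energy $2d(\mathbf u,\mathbf v)-1$. They simulate the target by a spin system, simulate that system by an RBM below an energy cut-off, and prove that simulations approximately preserve Boltzmann distributions.

All three routes establish convergence of the individual probabilities, from which the KL statement is then deduced. The last two are the closest to section 2.2, where both the product over the support and the expression $2d-1$ reappear. Our contribution is the choice of parameters and the direct estimates that it allows.

## 2 Both Theorems Hold with Explicit Weights

Both proofs use the same kind of hidden unit.

**Lemma 2.1.** *For every $\mathbf u\in\{0,1\}^n$ and all $a,s>0$, there is a hidden unit whose factor is $1+a\,s^{d(\mathbf u,\mathbf v)}$.*

*Proof.* We have $d(\mathbf u,\mathbf v)=\sum_ju_j+\sum_j(1-2u_j)v_j$. Give the unit the weights $(1-2u_j)\log s$ and the bias $\log a+(\log s)\sum_ju_j$. □

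### 2.1 One More Unit Gives a Better Model

If $KL(p_0\|p)>0$, then $p\ne p_0$. As both sum to one, some vector $\mathbf u$ has $p_0(\mathbf u)>p(\mathbf u)$. The following statement therefore contains the improvement theorem.

**Theorem 2.2 (Improvement).** *Let $p_0$ be any distribution over $\{0,1\}^n$, let $p$ be the marginal of an RBM, and suppose that $\delta=p_0(\mathbf u)-p(\mathbf u)>0$. One can add a single hidden unit, leaving the other parameters unchanged, so that the new marginal $p'$ satisfies*

$$KL(p_0\|p')\le KL(p_0\|p)-\delta^2/6.$$

*Proof.* Let $t=\delta/3$ and add the unit with factor $1+f$, where $f(\mathbf v)=t^{1+d(\mathbf u,\mathbf v)}$. By (1), $p'=p\,(1+f)/\left(1+\sum_{\mathbf v}p(\mathbf v)f(\mathbf v)\right)$, so

$$KL(p_0\|p)-KL(p_0\|p')=\sum_{\mathbf v}p_0(\mathbf v)\log\left(1+f(\mathbf v)\right)-\log\Big(1+\sum_{\mathbf v}p(\mathbf v)f(\mathbf v)\Big).\tag{2}$$

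Now $f(\mathbf u)=t$, and $0<f\le t^2$ elsewhere. Keep only the term $\mathbf v=\mathbf u$ in the first sum, and use $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$. The right side of (2) is then at least

$$\left(t\,p_0(\mathbf u)-\frac{t^2}{2}\right)-\left(t\,p(\mathbf u)+t^2\right)=\delta t-\frac{3t^2}{2}=\frac{\delta^2}{6}.\qquad\square$$

Aiming the unit at an underestimated vector is the idea of Le Roux and Bengio (2008). Their two limits disappear because one number $t$ sets both the bias and the weights: the gain at $\mathbf u$ is linear in $t$, while every loss is at most quadratic.

### 2.2 One Unit per Vector Approximates Any Distribution

We now build an RBM whose unnormalized marginal lies above $p_0$ and has total mass barely more than one.

**Theorem 2.3 (Approximation).** *Let $p_0$ be any distribution over $\{0,1\}^n$, with a support of size $k$. For every $0<t\le1$ there is an RBM with $k$ hidden units, and hence one with $k+1$, whose marginal $p$ satisfies*

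$$KL(p_0\|p)\le(2^n+1)\,t.$$

*Proof.* Define

$$F(\mathbf v)=t\prod_{\mathbf u\in\{0,1\}^n}\left(1+p_0(\mathbf u)\,t^{2d(\mathbf u,\mathbf v)-1}\right),\qquad Z=\sum_{\mathbf v}F(\mathbf v).\tag{3}$$

The factors with $p_0(\mathbf u)=0$ equal 1. The other $k$ are given by lemma 2.1, with $a=p_0(\mathbf u)/t$ and $s=t^2$. Thus $p=F/Z$ is the marginal of an RBM with $k$ hidden units and $b=0$.

The factor with $\mathbf u=\mathbf v$, multiplied by the leading $t$, equals $p_0(\mathbf v)+t$. Every other factor lies between $1$ and $1+t\,p_0(\mathbf u)\le e^{t\,p_0(\mathbf u)}$. Since $p_0$ sums to one,

$$p_0(\mathbf v)\le F(\mathbf v)\le\left(p_0(\mathbf v)+t\right)e^t.$$

The left inequality gives $p_0/p\le Z$. The right one, summed over $\mathbf v$, gives $Z\le(1+2^nt)e^t$. Hence $KL(p_0\|p)\le\log Z\le(2^n+1)t$. □

This completes the proofs of both theorems. Note that the last argument treats vectors inside and outside the support alike, and bounds the KL divergence without passing through convergence of the probabilities. It also says how large the weights need to be. An error of at most $\varepsilon\le1$ is reached with all weights equal to $\pm2\log\left((2^n+1)/\varepsilon\right)$, however small the nonzero values of $p_0$ are.

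## 3 Fewer Units and Smaller Weights

Nothing above depends on this section, which shows that arguments of similar length give stronger statements.

### 3.1 Putting the Visible Biases to Work

Montúfar and Ay (2011) showed that $m$ hidden units suffice when the support is covered by $m+1$ edges of the cube. Montúfar, Rauh, and Ay (2011) extended this to mixtures of product distributions, and the next statement is part of their Theorem 4.1. Both papers add units one at a time. A variant of (3) sets them all at once.

**Proposition 3.1.** *Let $p_0=q_0+q_1+\dots+q_m$ be a distribution in which each $q_i$ is a positive multiple of a product distribution, and $q_1,\dots,q_m$ have pairwise disjoint supports. Then RBMs with $m$ hidden units approximate $p_0$ arbitrarily well in KL divergence.*

The idea is to replace each $q_i$ by a nearby positive product function $f_i$, and to use the RBM $f_0\prod_{i\ge1}(1+f_i/f_0)$. At any given vector, at most one factor is far from 1, so the product behaves like a sum. The full proof is in section 5.1.

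To recover the bound for edges, remove from each edge the vectors already covered by earlier ones. The remaining pieces are disjoint, and every distribution on an edge or a single vector is a product distribution. Pieces of zero mass can be dropped. In particular, $k-1$ hidden units always suffice, and so do $2^{n-1}-1$.

### 3.2 Improving Without Singling Out a Vector

The improvement theorem also has a short non-constructive proof, in which the new unit is not aimed at any vector. It gives no value for the gain, but it allows the weights to be as small as one likes.

**Proposition 3.2.** *Let $p\neq p_0$ be the marginal of an RBM and let $\eta>0$. One can strictly decrease $KL(p_0\|p)$ by adding a hidden unit with a suitable bias and with all weights in $(-\eta,\eta)$.*

The proof is in section 5.2.

### 3.3 Open Questions on the Size of the Weights

These estimates raise two questions that we have not answered:

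- the weights in theorem 2.3 grow linearly with $n$; can $k$ units always reach error $\varepsilon$ with weights of size $O(\log(nk/\varepsilon))$?
- what is the best gain that can be guaranteed in proposition 3.2, in terms of $n$, $\eta$ and $p_0-p$?

## 4 Conclusions

We have derived both representation theorems of Le Roux and Bengio directly from the product form of an RBM. One unit with factor $1+t^{1+d}$ improves any imperfect model. The $k$ units with factors $1+p_0(\mathbf u)t^{2d-1}$ approximate any distribution supported on $k$ vectors. In each case the parameters are finite and explicit, and elementary bounds on $\log(1+x)$ are the only analysis required.

As with the original results, these constructions memorize the target and say nothing about generalization. They are not the most economical either: for distributions of full support, Montúfar and Rauh (2017) go below $2^{n-1}-1$ units by a different method, which we have not tried to simplify.

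## 5 Appendix

### 5.1 Proof of proposition 3.1

*Proof.* The support $C_i$ of $q_i$ is a face of the cube, obtained by fixing some coordinates. On $C_i$, the function $q_i$ agrees with the exponential $g_i$ of an affine function of $\mathbf v$. Let $d_i(\mathbf v)$ count the fixed coordinates of $C_i$ at which $\mathbf v$ takes the other value. Then $d_i$ is affine, takes values in $\{0,\dots,n\}$, and vanishes exactly on $C_i$. For $t>0$, set

$$f_0=g_0\,t^{d_0},\qquad f_i=g_i\,t^{(n+1)d_i}\quad(1\le i\le m),\qquad F=f_0\prod_{i=1}^m\left(1+\frac{f_i}{f_0}\right).$$

Both $f_0$ and the ratios $f_i/f_0$ are exponentials of affine functions. By (1), $F$ is proportional to the marginal $p$ of an RBM with $m$ hidden units.

Fix $\mathbf v$ and let $t\to0$, so that $f_i(\mathbf v)\to q_i(\mathbf v)$ for every $i\ge0$. If $i\ge1$ and $\mathbf v\notin C_i$, the exponent of $t$ in $f_i/f_0$ is at least $(n+1)-n=1$, and the $i$-th factor tends to 1. By disjointness, there are two cases:

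- if $\mathbf v$ lies in none of $C_1,\dots,C_m$, then $F(\mathbf v)\to q_0(\mathbf v)=p_0(\mathbf v)$;
- if $\mathbf v$ lies in exactly one of them, say $C_i$, then $F(\mathbf v)\to q_0(\mathbf v)+q_i(\mathbf v)=p_0(\mathbf v)$.

Hence $\sum_{\mathbf v}F(\mathbf v)\to1$ and $p\to p_0$. Each of the finitely many terms of $KL(p_0\|p)$ therefore tends to 0. □

### 5.2 Proof of proposition 3.2

*Proof.* Let $I=(e^{-\eta},e^{\eta})$. For $x\in I^n$ and $a>0$, the unit with weights $\log x_j$ and bias $\log a$ has factor $1+f$, where $f(\mathbf v)=a\prod_jx_j^{v_j}$. Identity (2) holds for this $f$ as well. As a function of $a$, its right side vanishes at $a=0$, and its derivative there is

$$G(x)=\sum_{\mathbf v}\left(p_0(\mathbf v)-p(\mathbf v)\right)\prod_jx_j^{v_j}.$$

Up to sign, this is the leading coefficient in the expansion of Le Roux and Bengio (2008).

Suppose that no such unit improves the model. Then $G\le0$ on $I^n$, while $G(1,\dots,1)=0$. The polynomial $G$ is affine in each variable, and an affine function that attains its maximum on an open interval is constant. So changing one coordinate of a zero of $G$, within $I^n$, gives another zero. Starting from $(1,\dots,1)$ and changing the coordinates in turn, we find that $G$ vanishes on the open set $I^n$. All its coefficients are then zero, so $p=p_0$, a contradiction. □
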